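# Multiscale Methods versus Oracle Tests: Shape Constraints in Moderately Ill-Posed Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale methods make many simultaneous statements about the shape of a distribution observed with additive noise. We ask how much they miss, compared with an oracle that knows the true distribution and designs the best test for a single hypothesis.

For known, bounded error densities whose Fourier transform decays polynomially with order $r\ge1$, we construct one confidence region that is valid for every distribution and every sample size $n$. Suppose that $r$ is an integer and that the observed density satisfies a nondegeneracy condition. Then the region rejects every hypothesis on signs of derivatives that the oracle could reject with a sample smaller by a factor of order $K\log n$. Here $K$ counts the intervals of constant sign of the truth and of the hypothesis. For $K$ up to a power of $n$, no simultaneous procedure achieves a factor of smaller order. For non-integer $r$ our factor is at most of order $K^2\log^3n$.

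We also study the customary rule, which scans one beta kernel over locations and scales to test the sign of the $m$-th derivative on an interval. Consider densities of bounded variation that are locally bounded away from zero and have bounded $K$. The signal seen by this rule matches the oracle up to a logarithm if $m+r<5/2$, but it can fall short by a polynomial factor if $m+r>5/2$. Monotonicity under Laplace noise belongs to the second case.

## 1. Introduction

Consider the deconvolution model
$$Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,$$
where all variables on the right are independent, the $X_i$ have an unknown law $\mu$, and the $\epsilon_i$ have a known density $f_\epsilon$. We study the moderately ill-posed case, in which the Fourier transform of $f_\epsilon$ decays like $|\xi|^{-r}$. Our interest is in qualitative features of $\mu$ on $[0,1]$, such as trends, modes and inflection points.

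Schmidt-Hieber, Munk and Dümbgen [17] introduced simultaneous confidence statements for such features. They estimate local averages of $D^m\mu$ against a nonnegative kernel, at all locations and scales, and report the averages whose sign is significant. The resulting rates are governed by the sum $m+r$.

Rates of this kind do not settle a basic question. If the multiscale analysis leaves a feature unconfirmed, could another method have confirmed it? To make this precise, let $\mathcal H$ be a hypothesis, that is, a set of laws. Define the *oracle sample size* $N(\mu,\mathcal H)$ as the smallest number of observations for which some test has level $1/4$ on $\mathcal H$ and power at least $3/4$ at $\mu$. The test may depend on both $\mu$ and $\mathcal H$. We want one procedure that comes close to this benchmark for each $\mu$ and for all shape hypotheses at once.

### 1.1. Example: A trend that the kernel misses

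Let the errors be Laplace distributed, so that $r=2$. Suppose the density is piecewise constant on $(0,1)$, with jumps of sizes $c,-3c,c$ at $\frac12-\eta,\ \frac12,\ \frac12+\eta$. This describes a threshold with a narrow heap before it and a narrow gap after it. We test whether the density is nonincreasing.

A wide kernel that sees one of the upward jumps clearly also sees the larger downward jump. We show in Theorem 4 that the standardized means of all the kernel statistics are at most $C\sqrt n\,\eta^{5/2}$. Hence they carry no evidence of an increase until $n$ is of order $\eta^{-5}$.

Now take a fixed smooth weight $\varphi\ge0$ that equals $(x-\frac12)^2$ near $\frac12$. It ignores the downward jump, and $\int\varphi\,d(D\mu)=2c\eta^2>0$. Therefore $O(\eta^{-4})$ observations suffice.

One could add this weight to the list of kernels, but other distributions may call for other weights. The task is to find a family of statistics that provably leaves nothing out.

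### 1.2. Confidence regions and oracle bounds

We construct a confidence region $\mathcal C_n$ from sums of squared wavelet coefficients over dyadic trees, and we reject $\mathcal H$ if it does not meet $\mathcal C_n$. For bounded $f_\epsilon$ and $r\ge1$, the region has the prescribed coverage for all $\mu$ and $n$ (Theorem 1).

Our main result, Theorem 2, requires in addition a nondegeneracy condition on the observed density (Assumption 2). For integer $r$ and a fixed confidence level, it shows that a shape hypothesis is rejected as soon as
$$n\ \ge\ C\,K\log n\cdot N(\mu,\mathcal H).$$
Here $K$ is the number of intervals needed to describe the sign patterns of $\mu$ and $\mathcal H$. No smoothness, minimal separation or minimal size of the features is assumed. For non-integer $r$, the factor $K\log n$ may increase to at most $K^2\log^3n$. Theorem 3 shows that every simultaneous procedure loses a factor of order $K\log n$, for $K$ up to a power of $n$. Theorem 4 identifies $m+r=5/2$ as the point beyond which scanning a beta kernel no longer suffices.

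The proof of Theorem 2 does not show that the members of $\mathcal C_n$ are close to $\mu$. Instead, it replaces any member by a law that has the same shape and is close to $\mu$. This law arises from a pointwise convex combination of the two $m$-th derivatives, with weights chosen by a local moment problem.

### 1.3. Comparison with related work

Multiscale tests for qualitative hypotheses go back to Dümbgen and Spokoiny [6] and Dümbgen and Walther [7]. The deconvolution method of [17] was extended to several dimensions by Eckle, Bissantz and Dette [9], and to general inverse problems by Proksch, Werner and Munk [16]. These papers describe power through the size of the signal on an interval or box, or over smoothness classes. Kretschmann, Wachsmuth and Werner [12] optimize the power of linear tests for one given functional.

Reading many conclusions off one confidence region is an idea of Donoho [4] and Stark [18]. See also Davies, Kovac and Meise [3] and, for indirect observations, Kuusela and Stark [13]. This approach is known to be conservative, and our results quantify the loss for a suitable region. Benchmarks at an individual function were used by Cai, Low and Xia [2] for the value of a monotone or convex function in direct regression. We know of no earlier comparison with oracle tests over all sign hypotheses in the present model.

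The estimated wavelet coefficients are standard (cf. Lounici and Nickl [14]), and so is the calibration of trees by their size (cf. Donoho [5]). Lemma B.1 is in the spirit of classical moment theory (Karlin and Studden [11]).

Section 2 introduces the region, and Section 3 contains the oracle bound. Section 4 treats the resulting confidence statements and the lower bound, and Section 5 treats the kernel rule. All proofs are in the appendix.

*Notation.* For a signed measure $u$, write $u(\psi)=\int\psi\,du$ and $g_u=u*f_\epsilon$. Put $\chi^2(\nu,\mu)=\int(g_\nu-g_\mu)^2/g_\mu$. Derivatives are distributional, and a distribution is *one-signed* on an open interval if it is $\ge0$ or $\le0$ there. We write $\mathcal F$ for the Fourier transform, $H^s$ for the Sobolev spaces on $\mathbb R$, and $\langle\xi\rangle=(1+\xi^2)^{1/2}$. Constants $c,C$ may change from line to line.

## 2. A multiscale statistic on trees

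**Assumption 1.** The density $f_\epsilon$ is bounded, and there are $r\ge1$ and $C_l>0$ with $|\mathcal Ff_\epsilon(\xi)|\ge C_l\langle\xi\rangle^{-r}$ for all $\xi$.

Let $U=[-2,3]$ and $R=\lceil r\rceil+2$. Fix a compactly supported orthonormal wavelet basis $(e_\lambda)$ of class $C^{R+1}$ whose wavelets have at least $R$ vanishing moments. The wavelets are indexed by the dyadic intervals $\lambda$ of length $2^{-j}$, where $j=j(\lambda)\ge0$ is the level. The scaling functions are assigned level $0$.

Choose an integer $L\ge2$ such that each wavelet $e_\lambda$ is supported within distance $L2^{-j}$ of $\lambda$. We use only the scaling functions whose support meets $U$ and the dyadic intervals contained in $U'=[-L-3,L+4]$.

A *tree* $\mathcal T$ is a finite set of these indices that contains all indices of level $0$ and the parent of each of its other members. Its largest level is denoted by $j(\mathcal T)$. Put
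$$\psi_\lambda=2^{-j(\lambda)r}e_\lambda,\qquad v_\lambda=\mathcal F^{-1}\Big(\frac{\mathcal F\psi_\lambda}{\mathcal Ff_\epsilon(-\,\cdot)}\Big),\qquad \hat\theta_\lambda=\frac1n\sum_{i=1}^nv_\lambda(Y_i).$$
Since $\mathbb E\,v_\lambda(x+\epsilon)=\psi_\lambda(x)$, we have $\mathbb E\hat\theta_\lambda=\mu(\psi_\lambda)$. Given $\alpha\in(0,1)$, let
$$x_{\mathcal T}=|\mathcal T|+\log\frac1\alpha,\qquad d_{\mathcal T}=\sqrt{\frac{x_{\mathcal T}}n}+\frac{2^{j(\mathcal T)/2}x_{\mathcal T}}n,$$
and define, for a law $\nu$,
$$T_n(\nu)=\max_{\mathcal T:\ 2^{j(\mathcal T)}\le n}\ \frac1{d_{\mathcal T}}\Big(\sum_{\lambda\in\mathcal T}\big(\hat\theta_\lambda-\nu(\psi_\lambda)\big)^2\Big)^{1/2}.$$

**Theorem 1.** *Work under Assumption 1. There is a constant $A$, depending only on $r$, $C_l$, $\|f_\epsilon\|_\infty$ and the basis, such that $\mathcal C_n=\{\nu:T_n(\nu)\le A\}$ satisfies $\mathbb P_\mu(\mu\in\mathcal C_n)\ge1-\alpha$ for every law $\mu$ and every $n$.*

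Thus, with probability at least $1-\alpha$, no true hypothesis is rejected. The region does not depend on the shape constraints to be examined.

## 3. Testing for shape constraints

Fix a maximal order $m$. A *frame* with $K$ intervals consists of knots $0=z_0<\dots<z_K=1$ and of orders $m_i\in\{0,\dots,m\}$ attached to the intervals $I_i=(z_{i-1},z_i)$. A law $\nu$ is *adapted* to the frame if $D^{m_i}\nu$ is one-signed on $I_i$ for each $i$. Order $0$ imposes no restriction, and nothing is required at the knots.

A law $\tilde\nu$ *imitates* $\nu$ on the frame if

1. $\tilde\nu=\nu$ in a neighborhood of every knot, and $\tilde\nu(I_i)=\nu(I_i)$ for all $i$;
2. for all $i$ and $l\le m_i$, each of the inequalities $D^l\nu\ge0$, $D^l\nu\le0$ that holds on $I_i$ also holds there for $\tilde\nu$.

**Definition.** A hypothesis $\mathcal H$ has *complexity at most $K$ at $\mu$* if every $\nu\in\mathcal H$ admits a frame with at most $K$ intervals such that $\mu$ and $\nu$ are adapted to it and every law imitating $\nu$ on it belongs to $\mathcal H$.

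The frame may depend on $\nu$, the signs for $\mu$ and $\nu$ may differ, and $\mathcal H$ need not be convex.

**Example 1.** For $(a,b)\subset(0,1)$, let $\mathcal N_m(\nu;a,b)$ be the least number of open intervals into which $(a,b)$ must be cut so that $D^m\nu$ is one-signed on each. For a smooth density this is one plus the number of sign changes of its $m$-th derivative. Suppose $\mathcal N_m(\mu;0,1)\le K$. Then

- the hypotheses "$D^m\nu\le0$ on $(a,b)$" and "$D^m\nu\ge0$ on $(a,b)$" have complexity at most $K+2$;
- the hypothesis "$\mathcal N_m(\nu;a,b)\le l$" has complexity at most $K+l+1$;
- for $m=1$, the hypothesis "$\nu$ has a density with at most $l$ modes on $(a,b)$" has complexity at most $K+2l+1$.

To see this, take as knots $a$, $b$ and the cut points of $\mu$ and $\nu$. Use order $m$ inside $(a,b)$ and order $0$ outside. An imitating law inherits a sign inequality across an additional knot because it equals $\nu$ near that knot.

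To bound the power of the oracle, the observed density must not be too small. This is the role of the condition $g\ge c$ in [17]. Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Then $\zeta(x)=S(x+2)-S(x-2)$ is supported in $U$ and equals $1$ on $[-1,2]$. Let $\bar\mu$ be the measure $(1-\zeta)\mu$ normalized to mass one. If that measure vanishes, let $\bar\mu$ be the point mass at $3$.

**Assumption 2.** There is $\kappa<\infty$ such that, for all finite signed measures $u$ on $U$,
$$\int\frac{g_u^2}{g_\mu}\le\kappa\|u\|_{H^{-r}}^2,\qquad\text{and}\qquad\int\frac{g_{\bar\mu}^2}{g_\mu}\le\kappa .$$

For Laplace errors this holds for every $\mu$, and $\kappa$ is bounded over all laws on a given compact interval. For Gamma errors it holds if $\mu$ has mass to the left of $-5$. See Lemma B.3. Atoms and gaps in the support are allowed.

Finally, according to the fractional part $\{r\}$ of $r$, put
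$$\Gamma=\begin{cases}1,&\{r\}=0\ \text{ or }\ \{r\}>1/2,\\ K,&0<\{r\}<1/2,\\ K\log^2n,&\{r\}=1/2.\end{cases}$$

**Theorem 2.** *Work under Assumptions 1 and 2, and let $n\ge3$. There is a constant $C$, depending only on $m$, $r$, $A$, the basis and $S$, with the following property. On the event $\{\mu\in\mathcal C_n\}$, for every $K$ and every hypothesis $\mathcal H$ of complexity at most $K$ at $\mu$,*
$$\mathcal H\cap\mathcal C_n\neq\emptyset\quad\Longrightarrow\quad\inf_{\nu\in\mathcal H}\chi^2(\nu,\mu)\le C\kappa\Gamma\,\frac{K\log n+\log(1/\alpha)}n.\tag{1}$$
*In particular, with probability at least $1-\alpha$, all such hypotheses with*
$$n\ge2C\kappa\Gamma\big(K\log n+\log(1/\alpha)\big)\,N(\mu,\mathcal H)\tag{2}$$
*are rejected simultaneously.*

The bound is nonasymptotic, so $\mu$ and $\mathcal H$ may vary with $n$. In the example of Section 1.1, the region confirms an increase with $O(\eta^{-4}\log(1/\eta))$ observations, without knowledge of the position of the threshold.

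## 4. Confidence statements

### 4.1. Number and location of sign changes

Define the lower confidence bounds
$$\hat{\mathcal N}_m(a,b)=\inf_{\nu\in\mathcal C_n}\mathcal N_m(\nu;a,b).$$
For $m=1$ they count and locate local extrema, and for $m=2$ inflection points. Theorems 1 and 2 and Example 1 give the following answer to Problems (i), (ii) and (ii′) of [17] for the operator $D^m$.

**Corollary 1.** *Work under Assumptions 1 and 2 with integer $r$ and $n\ge3$, and suppose $\mathcal N_m(\mu;0,1)\le K$. Put*
$$n_*=\frac{c\,n}{\kappa\,(K\log n+\log(1/\alpha))},$$
*where $c>0$ has the same dependence as $C$ in Theorem 2. With probability at least $1-\alpha$, the following hold for all $(a,b)\subset(0,1)$ and all $l\ge1$.*

*(i) $\hat{\mathcal N}_m(a,b)\le\mathcal N_m(\mu;a,b)$, and no true sign constraint is rejected.*

*(ii) If the oracle can reject "$\mathcal N_m(\nu;a,b)\le l$" with at most $n_*$ observations, then $\hat{\mathcal N}_m(a,b)>l$.*

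*(iii) If the oracle can reject "$D^m\nu\le0$ on $(a,b)$" with at most $n_*$ observations, then $\mathcal C_n$ rejects it. The same holds for the opposite sign.*

In (ii) only values $l<K$ can occur, so all complexities are at most $3K$.

### 4.2. The price of simultaneous inference

**Theorem 3.** *Work under Assumption 1. Let $\mu_0$ satisfy Assumption 2 and have a constant positive density on $[0,1]$. There are $C$ and $n_0$ such that, for $n\ge n_0$ and $1\le K\le n^{1/(4r+4)}$, one can find*

- *finitely many laws, all satisfying Assumption 2 with constant $2\kappa$, and*
- *finitely many monotonicity hypotheses, of complexity at most $CK$ at each of these laws,*

*with the following property. Consider any procedure based on $n$ observations whose probability of rejecting some true hypothesis is at most $1/4$ under each of the laws. Then under one of the laws, $\mu$ say, it retains with probability at least $1/2$ some hypothesis $\mathcal H$ with*
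$$N(\mu,\mathcal H)\le\frac{Cn}{K\log n}.$$

For Laplace and Gamma errors, $\mu_0$ may be the uniform law on $[-6,6]$. In the stated range of $K$ and for fixed $\alpha\le1/4$, condition (2) is therefore sharp up to constants whenever $\Gamma=1$. For bounded $K$ it is sharp whenever $\{r\}\ne1/2$.

## 5. When one kernel is enough

In this section we allow any $r\ge0$ and assume only that $|\mathbb Ee^{-i\xi\epsilon}|\ge C_l\langle\xi\rangle^{-r}$. This includes the direct problem $\epsilon=0$, where $g_u=u$. Fix $m\ge1$ and let
$$\mathcal H_0=\{\nu:\ D^m\nu\le0\text{ on }(0,1)\}.$$
Let $\phi$ be the probability density proportional to $x^p(1-x)^p$ on $[0,1]$, with $p\ge m+r$. For integer $m+r$, the choice $p=m+r$ is the optimal kernel of [17, Section 5.1].

If $X$ has density $f$, the statistic $T_{t,h}$ of [17] has mean $\sqrt n\,\langle D^mf,\phi((\cdot-t)/h)\rangle$. It is standardized by a quantity of order $h^{1/2-m-r}$. The largest standardized mean is therefore of order $\sqrt n\,\sigma(f)$, where
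$$\sigma(f)=\sup_{[t,t+h]\subset(0,1)}h^{m+r-1/2}\Big\langle D^mf,\ \phi\Big(\frac{\cdot-t}h\Big)\Big\rangle .$$
Thus the kernel rule begins to see a violation at sample size $\sigma(f)^{-2}$.

**Theorem 4.** *(a) Let $m+r<5/2$. Suppose that $f\ge c_0>0$ on $U$, $\operatorname{TV}(f)\le1/c_0$ and $\mathcal N_m(f;0,1)\le K$. Suppose also that the first inequality of Assumption 2 holds for bounded functions $u$ on $U$. If $\sigma(f)\le\delta$ for some $\delta\in(0,1/2]$, then*
$$N(f,\mathcal H_0)\ge\frac{c}{\delta^2\log^2(1/\delta)},$$
*where $c>0$ depends only on $c_0,K,\kappa,m,r,p$.*

*(b) Let $m+r>5/2$. There are densities $f_\eta$, $0<\eta<1/4$, supported on $[-6,6]$, with $f_\eta\ge1/24$ there, uniformly bounded variation and $\mathcal N_m(f_\eta;0,1)\le4$, such that*
$$\sigma(f_\eta)^{2}\le C\eta^{2(m+r)-1},\qquad N(f_\eta,\mathcal H_0)\le C\eta^{-4}.$$

Part (a) covers monotonicity and concavity in the direct problem, and monotonicity under exponential errors. In part (b) we have $2(m+r)-1>4$, so the loss is polynomial. This applies to monotonicity under Laplace errors and to concavity under exponential errors.

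The threshold has a simple explanation. Weights in $H^{m+r}$ have Hölder–Zygmund smoothness $m+r-1/2$. Below smoothness two, every nonnegative weight is a superposition of copies of $\phi$ with nonnegative coefficients of the natural size (Lemma B.2). Above smoothness two, a weight with a double zero can do more than any such superposition. Related restrictions are familiar from truncation theorems for Sobolev functions [1, Chapter 3].

## 6. Outlook and discussion

Under the assumptions of Theorem 2, the shape statements that any method can confirm already follow from one multiscale region, at a cost that is exactly of order $K\log n$ for integer $r$. Beyond $m+r=5/2$, inspecting the beta kernel statistics one at a time can lose a polynomial factor.

Several questions remain open. Theorem 2 does not cover $r<1$, and we do not know whether the factor $\Gamma$ is needed. Theorem 4 leaves out the case $m+r=5/2$. Our constraints involve integer derivatives only, not the general pseudo-differential operators of [17]. Finally, the constant $A$ has not been optimized. For a fixed sign pattern, deciding whether it meets $\mathcal C_n$ is a convex feasibility problem, whose numerical treatment we have not studied.

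## Appendix A. Proofs of the main theorems

For an interval $Q$, let $|\psi|_{r,Q}=\|D^r\psi\|_{L^2(Q)}$ if $r$ is an integer. Otherwise let
$$|\psi|_{r,Q}^2=\iint_{Q\times Q}\frac{|D^{\lfloor r\rfloor}\psi(x)-D^{\lfloor r\rfloor}\psi(y)|^2}{|x-y|^{1+2\{r\}}}\,dx\,dy .$$
For functions supported in $U$, the seminorm $|\cdot|_{r,\mathbb R}$ is equivalent to $\|\cdot\|_{H^r}$. We use three standard facts.

**(F1)** For $0\le s\le r+1$, we have $\|\sum a_\lambda e_\lambda\|_{H^s}^2\asymp\sum4^{j(\lambda)s}a_\lambda^2$ (Meyer [15]).

**(F2)** If $|Q|=1$, the $H^r(Q)$-distance from $\psi$ to the polynomials of degree $<\lceil r\rceil$ is at most $C|\psi|_{r,Q}$. This holds for every order $r>0$ (Dupont and Scott [8]).

**(F3)** For $0<\vartheta<1/2$, we have $\int|\psi|^2|x|^{-2\vartheta}dx\le C(1-2\vartheta)^{-2}\|\psi\|_{H^\vartheta}^2$ with an absolute constant $C$ (Herbst [10]).

### Proof of Theorem 1

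Fix a tree $\mathcal T$ and a unit vector $a\in\mathbb R^{\mathcal T}$, and put $v=\sum a_\lambda v_\lambda$. Assumption 1 and (F1) give $\|v\|_2\le C$ and $\|v'\|_2\le C2^{j(\mathcal T)}$. Hence
$$\|v\|_\infty^2\le\|v\|_2\|v'\|_2\le C2^{j(\mathcal T)},\qquad \operatorname{Var}v(Y_1)\le\|f_\epsilon\|_\infty\|v\|_2^2\le C.$$
By Bernstein's inequality, with probability at least $1-e^{-y}$,
$$\sum_{\lambda}a_\lambda\big(\hat\theta_\lambda-\mu(\psi_\lambda)\big)\le C\big(\sqrt{y/n}+2^{j(\mathcal T)/2}y/n\big).$$
The unit sphere has a $\frac12$-net with at most $5^{|\mathcal T|}$ points, and the Euclidean norm is at most twice the maximal inner product with the net. There are at most $4^s$ trees of size $s$, since a tree is determined by recording which children of each member are present. Take $y=|\mathcal T|\log40+\log(1/\alpha)$. The total failure probability is at most $\alpha\sum_{s\ge1}2^{-s}=\alpha$. ∎

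### Proof of Theorem 2

Suppose $\mu\in\mathcal C_n$ and $\nu\in\mathcal H\cap\mathcal C_n$, and put $u=\nu-\mu$. For all trees with $2^{j(\mathcal T)}\le n$,
$$\Big(\sum_{\lambda\in\mathcal T}u(\psi_\lambda)^2\Big)^{1/2}\le2Ad_{\mathcal T}.\tag{3}$$
Take the frame given by the definition of complexity. We construct a law $\tilde\nu$ that imitates $\nu$ and satisfies the bound in (1). Set
$$\ell=K\log n+\log(1/\alpha),\qquad J=\max\{1,\lfloor\log_2(n/\ell)\rfloor\},\qquad k=\lceil r-\tfrac12\rceil\ge1.$$

If $D^l\nu$ is one-signed on an interval and $l\ge1$, then $D^{l-1}\nu$ is monotone there and changes sign at most once. We may therefore cut each $I_i$ into at most $2^m$ parts, keeping the order $m_i$, such that all $D^l\nu$ with $l\le m_i$ are one-signed on each part. Imitation on this refined frame implies imitation on the original one. From now on we use the refined frame. Its set of knots $Z$ has at most $CK$ elements.

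**Step 1: A partition.** Start with the closed unit intervals of $U'$. Bisect a cell $P$ whenever $|P|>2^{-J}$ and $\operatorname{dist}(P,Z)<|P|$. The final partition $\Pi$ has the following properties.

- It has at most $CKJ$ cells, because each knot causes at most three bisections per level. The intervals $[-2,-1]$ and $[2,3]$ are cells.
- Adjacent cells differ in length by a factor of at most two. Indeed, let $P'$ be a shorter neighbor of $P$. The parent of $P'$ was bisected and $P$ was not, so $|P|\le\operatorname{dist}(P,Z)<4|P'|$.
- If $x\in P\subset U$, then $\operatorname{dist}(x,Z)\le4|P|$.

Call the endpoints of cells in $[-1,2]$ *nodes*. For a node $t$ with adjacent cells $[t_-,t]$ and $[t,t_+]$, put $Q_t=[t_-,t_+]$ and
$$\zeta_t(x)=S\Big(\frac{x-t_-}{t-t_-}\Big)-S\Big(\frac{x-t}{t_+-t}\Big).$$
Then $\zeta_t\ge0$ is supported in $Q_t$, and $\sum_t\zeta_t=\zeta$.

Call $t$ *good* if $Q_t\cap Z=\emptyset$. In this case let $m_t$ be the order of the frame interval containing $Q_t$, with $m_t=0$ if $Q_t$ lies outside $[0,1]$. A cell that meets $Z$ has length $2^{-J}$, and so do its neighbors. Hence all nodes of cells longer than $2^{-J}$ are good.

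**Step 2: Construction of $\tilde\nu$.** Let $t$ be good. Since $\mu$ and $\nu$ are adapted, $\gamma_t=\zeta_tD^{m_t}u$ is a finite signed measure on $Q_t$. Apply Lemma B.1 to $\gamma_t$ with $k+m_t$ moments, and call the resulting function $\rho_t$.

The measure $(\rho_t-1)\gamma_t$ annihilates the polynomials of degree $<k+m_t$. Integrating $m_t$ times, we obtain a finite signed measure $w_t$, supported in $Q_t$, that annihilates the polynomials of degree $<k$ and satisfies $D^{m_t}w_t=(\rho_t-1)\gamma_t$. From now on, sums over $t$ run over the good nodes. Define
$$\nu^\circ=\zeta\nu+\sum_tw_t,\qquad\tilde\nu=\nu^\circ+\nu(1-\zeta)\,\bar\mu,\qquad\tilde u=\nu^\circ-\zeta\mu=\zeta u+\sum_tw_t .$$
Each $w_t$ has mass zero and its support avoids $Z$. Therefore $\tilde\nu$ has mass one and satisfies the first condition of imitation. Moreover,
$$\tilde\nu-\mu=\tilde u-\tilde u(\mathbb R)\,\bar\mu.\tag{4}$$

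**Step 3: The shape is preserved.** Put $\theta=\sum_t(1-\rho_t)\zeta_t$, so that $0\le\theta\le\zeta$. Outside $[0,1]$ and on intervals of order $0$,
$$\nu^\circ=(\zeta-\theta)\nu+\theta\mu\ge0 .$$
On an interval $I_i$ of order $m_i\ge1$,
$$D^{m_i}\tilde\nu=(1-\theta)D^{m_i}\nu+\theta D^{m_i}\mu .$$
Suppose $D^{m_i}\nu\ge0$ on $I_i$; the other sign is symmetric. If also $D^{m_i}\mu\ge0$, then $D^{m_i}\tilde\nu\ge0$. Otherwise $D^{m_i}\mu\le0$, so each $\gamma_t$ with $Q_t\subset I_i$ is nonnegative. Since $\rho_t\gamma_t$ and $\gamma_t$ have the same mass, they are equal, and $\tilde\nu=\nu$ on $I_i$.

We now descend in the order. If $D^l\tilde\nu$ is one-signed on $I_i$ and $l\ge1$, then $D^{l-1}\tilde\nu$ is monotone and agrees with $D^{l-1}\nu$ near both ends. It therefore inherits every sign inequality of $D^{l-1}\nu$. By the refinement of the frame, it is again one-signed. The last step gives $\tilde\nu\ge0$ on $I_i$.

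Thus $\nu^\circ\ge0$, and $\tilde\nu$ is a law that imitates $\nu$. In particular $\tilde\nu\in\mathcal H$.

It remains to prove
$$\|\tilde u\|_{H^{-r}}^2\le C\Gamma\ell/n.\tag{5}$$
The measure $\tilde u$ has total variation at most $2$, and $r>1/2$. So (5) is trivial if $n<2\ell$. We assume $n\ge2\ell$, which gives $n/(2\ell)\le2^J\le n/\ell$.

**Step 4: Transfer to a test function for $u$.** Let $\psi$ be a real Schwartz function. For good $t$, let $\pi_t$ be its Taylor polynomial of degree $k-1$ at $t$. Let $\Psi_t$ be the $m_t$-fold primitive of $\psi-\pi_t$, with all integrals starting at $t$. Lemma B.1 gives a polynomial $q_t$ of degree $<k+m_t$ such that $\int\Psi_t\rho_t\,d\gamma_t=\int q_t\,d\gamma_t$. Hence
$$w_t(\psi)=w_t(D^{m_t}\Psi_t)=(-1)^{m_t}\int(q_t-\Psi_t)\,d\gamma_t=u(b_t),$$
where $b_t=D^{m_t}[\zeta_t(q_t-\Psi_t)]$. Consequently,
$$\tilde u(\psi)=u(\psi^\sharp),\qquad\psi^\sharp=\zeta\psi+\sum_tb_t.\tag{6}$$
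The function $\psi^\sharp$ is smooth and supported in $U$.

**Step 5: The norm of $\psi^\sharp$.** Put $h_t=|Q_t|$ and
$$E_t=\begin{cases}|\psi|_{r,Q_t},&r\le k,\\ |\psi|_{r,Q_t}+h_t^{k-r}\|D^k\psi\|_{L^2(Q_t)},&r>k.\end{cases}$$
We claim that $|b_t|_{r,\mathbb R}\le CE_t$. Both sides scale in the same way, so we may take $h_t=1$. Up to translation, $\zeta_t$ is then one of three fixed functions.

By (F2), $\psi$ lies within $CE_t$ of a polynomial of degree $<k$ in $H^r(Q_t)$. When $r>k$, the second term of $E_t$ controls the coefficient of degree $k$. Since $k-1<r-1/2$, the space $H^r(Q_t)$ embeds in $C^{k-1}(Q_t)$. Hence $\psi\mapsto\pi_t$ is a bounded projection, and $\|\psi-\pi_t\|_{H^r(Q_t)}\le CE_t$.

It follows that $\Psi_t$ has norm at most $CE_t$ in both $H^{r+m_t}(Q_t)$ and $C^{k+m_t-1}(Q_t)$. By Lemma B.1, the same is true of $q_t$. Multiplying by $\zeta_t$ and differentiating $m_t$ times proves the claim.

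At each point, at most two of the $b_t$ and their derivatives are nonzero. Therefore
$$\Big|\sum_tb_t\Big|_{r,\mathbb R}^2\le4\sum_t|b_t|_{r,\mathbb R}^2\le C\sum_tE_t^2,\qquad\sum_t|\psi|_{r,Q_t}^2\le2|\psi|_{r,\mathbb R}^2 .$$
If $\vartheta=r-k>0$, then $\vartheta=\{r\}\le1/2$, and Step 1 gives
$$\sum_th_t^{-2\vartheta}\|D^k\psi\|_{L^2(Q_t)}^2\le C\sum_{z\in Z}\int\frac{|D^k\psi(x)|^2}{\max(|x-z|,2^{-J})^{2\vartheta}}\,dx .$$
For $\vartheta<1/2$, this is at most $CK\|\psi\|_{H^r}^2$ by (F3). For $\vartheta=1/2$, use $\max(|x|,2^{-J})^{-1}\le\sqrt2\,|x|^{-1+1/(2J)}$, so that (F3) gives the bound $CKJ^2\|\psi\|_{H^r}^2$. In all cases,
$$\|\psi^\sharp\|_{H^r}^2\le C\Gamma\|\psi\|_{H^r}^2.\tag{7}$$

**Step 6: The coefficients of $\psi^\sharp$ concentrate on a small tree.** Let $P=[t,t']\subset[-1,2]$ be a cell longer than $2^{-J}$. Both nodes are good, $m_t=m_{t'}$, and $\zeta_t+\zeta_{t'}=1$ on $P$. On this cell,
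$$\psi^\sharp=\pi_{t'}+D^{m_t}q_{t'}+D^{m_t}\big[\zeta_t\,(q_t-q_{t'}-\Psi_t+\Psi_{t'})\big].$$
Here $\Psi_t-\Psi_{t'}$ is a polynomial of degree $<k+m_t$, so the function $\psi$ has cancelled. On the cells $[-2,-1]$ and $[2,3]$ we have $\psi^\sharp=\zeta_t(\pi_t+q_t)$, with $t=-1$ and $t=2$ respectively.

After rescaling $P$ to $[0,1]$, the restriction of $\psi^\sharp$ thus lies in a fixed finite-dimensional space of smooth functions. The seminorm $|\cdot|_{r,P}$ vanishes only on polynomials of degree $<R$. Comparing seminorms on this space yields
$$|P|^{R-r}\|D^R\psi^\sharp\|_{L^2(P)}\le C|\psi^\sharp|_{r,P}\qquad\text{for all }P\in\Pi\text{ with }|P|>2^{-J}.\tag{8}$$

Write $\psi^\sharp=\sum a_\lambda\psi_\lambda$. By (F1), $\|a\|_{\ell^2}\le C\|\psi^\sharp\|_{H^r}$. For $l\ge0$, let $\mathcal T_l$ consist of the indices of level $0$ and of all dyadic intervals of level at most $J$ that contain a cell or lie at most $l$ generations below one. Put $\mathcal T_{-1}=\emptyset$. Each $\mathcal T_l$ is a tree with at most $C2^lKJ$ members. Since $2^J\le n/\ell$,
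$$d_{\mathcal T_l}\le C2^l\sqrt{\ell/n}.$$

Suppose $2^l\ge2L$, and let $\lambda\in\mathcal T_l\setminus\mathcal T_{l-1}$ lie below the cell $P$. The $L|\lambda|$-neighborhood $\lambda^*$ of $\lambda$ is covered by $P$ and its neighbors. All of these cells are longer than $2^{-J}$, because $|P|\ge2^{l-J}\ge4\cdot2^{-J}$. The vanishing moments and (F2) with order $R$ give
$$|a_\lambda|\le C(2^{-l}|P|)^{R-r}\|D^R\psi^\sharp\|_{L^2(\lambda^*)} .$$
Below a given cell, these neighborhoods have bounded overlap. Summing and using (8) and $R-r\ge2$, we obtain
$$\|a\|_{\ell^2(\mathcal T_l\setminus\mathcal T_{l-1})}\le C4^{-l}\|\psi^\sharp\|_{H^r}.$$
After enlarging $C$, this holds for all $l\ge0$.

The part of the wavelet series with levels above $J$ has supremum norm at most $C\sum_{j>J}2^{j(1/2-r)}\|a\|_{\ell^2}\le C2^{-J/2}\|a\|_{\ell^2}$, because $r\ge1$. The measure $u$ has total variation at most $2$. Hence (3) and the Cauchy–Schwarz inequality give
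$$|u(\psi^\sharp)|\le C\|\psi^\sharp\|_{H^r}\Big(\sum_{l\ge0}4^{-l}d_{\mathcal T_l}+2^{-J/2}\Big)\le C\sqrt{\ell/n}\,\|\psi^\sharp\|_{H^r}.$$
Together with (6) and (7), this proves (5).

**Step 7: Conclusion.** Since $\tilde u$ is supported in $U$, we have $|\tilde u(\mathbb R)|\le C\|\tilde u\|_{H^{-r}}$. Now (4), (5) and Assumption 2 give $\chi^2(\tilde\nu,\mu)\le C\kappa\Gamma\ell/n$. This is (1).

Let $N=N(\mu,\mathcal H)<\infty$. For every $\nu'\in\mathcal H$, the laws of $N$ observations under $\nu'$ and $\mu$ have total variation distance at least $1/2$. Their $\chi^2$-divergence is then at least $1$, that is, $(1+\chi^2(\nu',\mu))^N\ge2$. Therefore
$$N(\mu,\mathcal H)\,\inf_{\nu'\in\mathcal H}\chi^2(\nu',\mu)\ge\log2.\tag{9}$$
Under (2), this contradicts the conclusion of (1). ∎

### Proof of Theorem 3

Let $q=\lfloor n^{1/(4r+4)}\rfloor$ and $h=1/(Kq)$, so that $h\ge n^{-1/(2r+2)}$. Divide $[0,1]$ into closed cells $Q_{i,a}$ of length $h$, where $1\le i\le K$ and $1\le a\le q$. For a function $\omega$ on $[0,1]$, write $\omega_{i,a}$ for its copy on $Q_{i,a}$ under the increasing affine change of variable.

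Take $\omega=D^R\exp(-1/(x(1-x)))$ on $(0,1)$, extended by zero. It has $R$ vanishing moments and finitely many monotone pieces. For a word $a\in\{1,\dots,q\}^K$, put
$$\mu_a=\mu_0+\tau\sum_{i=1}^K\omega_{i,a_i},\qquad\tau^2h^{2r+1}=c_1\frac{\log n}n,$$
with a small constant $c_1$. Since $\tau\to0$ uniformly in $K$, we have $\mu_a\ge\mu_0/2$ for large $n$. Also $\bar\mu_a=\bar\mu_0$. Hence Assumption 2 holds with constant $2\kappa$.

Let $\mathcal H_a$ state that $D\nu\le0$ on each component of $(0,1)\setminus\bigcup_iQ_{i,a_i}$. Then $\mu_a\in\mathcal H_a$, and each $\mathcal H_b$ has complexity at most $CK$ at each $\mu_a$.

A Hamming ball of radius $K/2$ contains at most $2^Kq^{K/2}$ words. So there is a set $\mathcal A$ of words at mutual distance at least $K/2$ with $\log|\mathcal A|\ge cK\log n$ for large $n$. We use the laws and hypotheses indexed by $\mathcal A$.

*The oracle.* Choose $0\le\varphi\in C_c^\infty(0,1)$ with $\int\varphi\,\omega'=1$. For distinct $a,b\in\mathcal A$, put $\psi=-D\sum_{i:a_i\ne b_i}\varphi_{i,a_i}$. Then
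$$\nu(\psi)\le0\ \text{ for }\nu\in\mathcal H_b,\qquad\mu_a(\psi)\ge K\tau/2,\qquad\|\psi\|_{H^r}^2\le CKh^{-2r-1}.$$
As in the proof of Theorem 1, $N$ observations give an unbiased estimator of $\nu(\psi)$ with variance at most $C\|\psi\|_{H^r}^2/N$ under every law $\nu$. Chebyshev's inequality yields
$$N(\mu_a,\mathcal H_b)\le1+\frac C{K\tau^2h^{2r+1}}\le\frac{Cn}{K\log n}.$$

*A simultaneous procedure.* The vanishing moments and (F2) give $|\int\omega_{i,a_i}\psi|\le Ch^{r+1/2}|\psi|_{r,Q_{i,a_i}}$ for every $\psi\in H^r$. Hence $\|\mu_a-\mu_0\|_{H^{-r}}^2\le CK\tau^2h^{2r+1}$. By Assumption 2, the Kullback–Leibler divergence of the sample under $\mu_a$ from the sample under $\mu_0$ is at most $C\kappa c_1K\log n$.

For small $c_1$ and large $n$, Fano's inequality shows that any estimator of $a\in\mathcal A$ is correct with probability at most $1/4$ under some $\mu_a$. A procedure that retains $\mathcal H_a$ and rejects all other hypotheses identifies $a$. It rejects $\mathcal H_a$ with probability at most $1/4$. So, for some $a$, it retains some $\mathcal H_b$ with $b\ne a$ with probability at least $1/2$. ∎

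### Proof of Theorem 4

Put $s=m+r$ and $\beta=s-1/2$.

**(a)** Here $m\le2$, $r<3/2$ and $1/2\le\beta<2$. Let $\delta_*=\delta\log(1/\delta)$. Since $N\ge1$, we may assume that $\delta_*$ is small.

*Step 1.* We show that
$$\langle D^mf,\varphi\rangle\le C\delta_*\|\varphi\|_{H^s}\qquad\text{for }0\le\varphi\in C_c^\infty(0,1).\tag{10}$$
Write $\phi_h(y)=h^{-1}\phi(\frac12+y/h)$. If $[x-h/2,x+h/2]\subset(0,1)$, the bound $\sigma(f)\le\delta$ and the boundedness of $f$ give
$$h^{\beta+1}\langle D^mf,\phi_h(\cdot-x)\rangle\le a(h):=\min(\delta,Ch^{r+1/2}).\tag{11}$$
Along any fixed decreasing geometric sequence of scales, $\sum a(h)\le C\delta_*$.

By the Cauchy–Schwarz inequality in the Fourier domain, the second differences of $\varphi$ satisfy $|\Delta_y^2\varphi|\le C|y|^\beta\|\varphi\|_{H^s}$. After normalizing, we may apply Lemma B.2 and write $\varphi=\sum_j\phi_{h_j}*c_j$. The series converges in $C^{m-1}$ and $f$ has bounded variation, so we may pair it with $D^mf$ term by term.

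Let $Z$ consist of $0$, $1$ and the cut points of $D^mf$, and put $d(x)=\operatorname{dist}(x,Z)$. Split $c_j$ into its parts on $\{d\le h_j\}$ and on $\{d>h_j\}$. By (11), the first part contributes at most $CKa(h_j)$.

The convolution of the second part with $\phi_{h_j}$ is supported in $\{d\ge h_j/2\}$ and is bounded by $Ch_j^\beta$. These convolutions therefore sum to at most $Cd^\beta$. Their total contribution is at most
$$C\int_{(0,1)\setminus Z}d(x)^\beta\,(D^mf)_+(dx).$$
For dyadic $h$, a kernel $\phi_h$ centered in $\{h<d\le2h\}$ stays within one interval of constant sign. It is at least $c/h$ on the middle half of its support. Hence (11) shows that $(D^mf)_+$ gives mass at most $CKh^{-\beta}a(h)$ to $\{h<d\le2h\}\cap(0,1)$. Summing over the scales proves (10).

*Step 2.* The functions $(-1)^mD^m\varphi$, with $\varphi$ as in (10), form a convex cone in $H^r$, and $\|\varphi\|_{H^s}\le C\|D^m\varphi\|_{H^r}$. The distance in $H^{-r}$ from $f$ to the polar cone equals the supremum of $\langle f,\psi\rangle$ over the members $\psi$ of the cone with norm at most one. By (10), there is $u\in H^{-r}$ with
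$$\|u\|_{H^{-r}}\le C\delta_*,\qquad D^m(f+u)\le0\ \text{ on }(0,1).$$

*Step 3.* We turn $f+u$ into a density. Let $M$ be a smooth, even probability density supported in $[-1,1]$, and let $M_\eta=\eta^{-1}M(\cdot/\eta)$. Choose $\eta^{r+1/2}=C_1\delta_*$, with $C_1$ so large that
$$\|u*M_\eta\|_\infty\le C\delta_*\eta^{-r-1/2}\le c_0/2.$$
Then $f_1=(f+u)*M_\eta$ satisfies $c_0/2\le f_1\le2/c_0$ on $[-1,2]$, and $D^mf_1\le0$ on $(\eta,1-\eta)$. Since $|\mathcal Ff(\xi)|\le C/|\xi|$ and $r<3/2$,
$$\|f*M_\eta-f\|_{H^{-r}}^2\le C\int|\xi|^{-2r-2}\min(1,\eta^4\xi^4)\,d\xi\le C\eta^{2r+1}.$$
Thus $\|f_1-f\|_{H^{-r}}\le C\delta_*$.

For a large constant $\Lambda$, replace $f_1$ on $[0,\Lambda\eta]$ by its Taylor polynomial of degree $m-1$ at $\Lambda\eta$. This polynomial is bounded by a constant and is nonnegative there. For $m=1$ this is clear. For $m=2$, concavity shows that the tangent is at least $c_0/2$ at $\eta$ and has slope between $-C$ and $2/(c_0(\Lambda-1)\eta)$, which suffices for large $\Lambda$.

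The replacement changes the mass by $O(\eta)$. Compensate for this by adding a constant of modulus at most $c_0/2$ on $[-C\eta,0]$. The combined change is bounded, has integral zero and is supported on an interval of length $O(\eta)$. Its Fourier transform is thus $O(\eta^2|\xi|)$, and its squared $L^2$-norm is $O(\eta)$. Splitting at $|\xi|=1/\eta$ shows that its $H^{-r}$-norm is $O(\eta^{r+1/2})$. Treat the endpoint $1$ in the same way.

The resulting function $f_2$ is nonnegative on $[-1,2]$, satisfies $D^mf_2\le0$ on $(0,1)$, and has $\|f_2-f\|_{H^{-r}}\le C\delta_*$. Take a fixed $\theta\in C_c^\infty(-1,2)$ with $0\le\theta\le1$ and $\theta=1$ on $[0,1]$. Then $f+\theta(f_2-f)$ is nonnegative and has mass $1+O(\delta_*)$. Its normalization $\nu$ belongs to $\mathcal H_0$ and satisfies $\chi^2(\nu,f)\le C\delta_*^2$. Now (9) completes the proof of (a).

**(b)** Let $\gamma_\eta$ have masses $1,-3,1$ at $\frac12-\eta,\frac12,\frac12+\eta$. Let $G_\eta$ be its $m$-fold primitive starting at $0$, so that $|G_\eta|\le5$ on $[0,1]$. Put
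$$f_\eta=\frac1{12}\mathbf 1_{[-6,6]}+\frac1{120}\Big(G_\eta\mathbf 1_{[0,1]}-\mathbf 1_{(1,2]}\int_0^1G_\eta\Big).$$
These densities have the stated properties, and $D^mf_\eta=\gamma_\eta/120$ on $(0,1)$.

With $y=\eta/h$, the pairing in the definition of $\sigma(f_\eta)$ is a constant multiple of $\phi(x-y)-3\phi(x)+\phi(x+y)$ for some $x$. Choose $\Lambda\ge1$ with $(1+1/\Lambda)^p\le3/2$. If $x$ has distance at least $\Lambda y$ from $\{0,1\}$, this expression is nonpositive. Otherwise it is at most $C\min(1,y^p)\le Cy^\beta$. Hence $\sigma(f_\eta)\le C\eta^\beta$. Also $\sigma(f_\eta)\ge0$, which gives the first bound.

Fix $0\le\varphi\in C_c^\infty(0,1)$ with $\varphi(x)=(x-\frac12)^2$ on $[\frac14,\frac34]$, and put $\psi=(-1)^mD^m\varphi$. Then $\nu(\psi)\le0$ on $\mathcal H_0$, whereas $\int\psi f_\eta=\eta^2/60$. Since $\mathcal F\psi$ decreases rapidly, there is a bounded function $v$ with $\mathbb E\,v(x+\epsilon)=\psi(x)$. Chebyshev's inequality for the sample mean of $v$ gives $N(f_\eta,\mathcal H_0)\le C\eta^{-4}$. ∎

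## Appendix B. Technical results

**Lemma B.1.** *Let $\gamma$ be a finite signed measure on a compact interval $Q$, and let $k\ge1$. There is a Borel function $\rho:Q\to[0,1]$ with the following properties.*

*(i) The measures $\rho\gamma$ and $\gamma$ have the same moments of orders $0,\dots,k-1$.*

*(ii) For every real $\Psi\in C^{k-1}(Q)$, there is a polynomial $q$ of degree $<k$ such that*
$$\int\Psi\rho\,d\gamma=\int q\,d\gamma,\qquad\sup_Q|q|\le\sum_{i<k}|Q|^i\sup_Q|D^i\Psi| .$$

*Proof.* The functions $0\le\rho\le1$ satisfying (i) form a nonempty, weakly compact subset of $L^2(|\gamma|)$. Choose one that minimizes $\int\rho\,d|\gamma|$, and put $\gamma'=\rho\gamma$. If $\gamma'=0$, take $q=0$.

Otherwise consider the convex set
$$\Big\{\Big(\int x^i\tau\,d\gamma'\Big)_{0\le i<k}\ :\ 0\le\tau\le1,\ \int\tau\,d|\gamma'|>0\Big\}\subset\mathbb R^k .$$
It does not contain the origin, since otherwise $\rho(1-\tau)$ would contradict minimality. By separation, there is a nonzero polynomial $W_0$ of degree $<k$ with $W_0\gamma'\ge0$. Let $x_1,\dots,x_l$ be its zeros in $Q$, counted with multiplicity, and put $W=\prod_{j\le l}(x-x_j)$. Then $l<k$, and $W\gamma'$ is one-signed.

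Newton's interpolation formula reads
$$\Psi(x)=\sum_{i<l}\Psi[x_1,\dots,x_{i+1}]\prod_{j\le i}(x-x_j)+\Psi[x_1,\dots,x_l,x]\,W(x).$$
A divided difference of order $i$ is bounded by $\sup_Q|D^i\Psi|$. Since $W\gamma'$ is one-signed, the last divided difference can be replaced by a constant obeying the same bound, without changing the integral against $\gamma'$. This defines $q$, and (i) gives $\int q\,d\gamma'=\int q\,d\gamma$. ∎

Write $\Delta_y^2\varphi(x)=\varphi(x+y)-2\varphi(x)+\varphi(x-y)$, and let $\phi_h$ be the centered kernel from the proof of Theorem 4.

**Lemma B.2.** *Let $0<\beta<2$. There are $h_1\in(0,1)$ and $C$, depending only on $\beta$ and $\phi$, such that the following holds with $h_j=h_1^j$. If $0\le\varphi\in C_c^\infty(0,1)$ and $|\Delta_y^2\varphi|\le|y|^\beta$ for all $y$, then*
$$\varphi=\sum_{j\ge1}\phi_{h_j}*c_j,\qquad0\le c_j\le Ch_j^\beta .$$
*The series converges uniformly, and in $C^1$ if $\beta>1$. If $c_j(x)>0$, then $[x-h_j/2,x+h_j/2]\subset\operatorname{supp}\varphi$.*

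*Proof.* Put $\varphi_0=\varphi$, and define recursively
$$\tau_j=\sup_{|y|\le h_j}\|\Delta_y^2\varphi_{j-1}\|_\infty,\qquad c_j=(\varphi_{j-1}-\tau_j)_+,\qquad\varphi_j=\varphi_{j-1}-\phi_{h_j}*c_j .$$
If $\varphi_{j-1}\ge0$ and $|y|\le h_j$, then
$$c_j(x+y)+c_j(x-y)\le\big(\varphi_{j-1}(x+y)+\varphi_{j-1}(x-y)-\tau_j\big)_+\le2\varphi_{j-1}(x).$$
Since $\phi_{h_j}$ is an even probability density, it follows that $\varphi_j\ge0$.

From $c_j=\varphi_{j-1}-\min(\varphi_{j-1},\tau_j)$ we get $\varphi_j\le\frac32\tau_j$ and $|\Delta_y^2c_j|\le3\tau_j$ for $|y|\le h_j$. The second derivative of $\phi_{h_j}$ is an even measure with mass zero and total variation $Ch_j^{-2}$. Hence $\|D^2(\phi_{h_j}*c_j)\|_\infty\le C\tau_jh_j^{-2}$, and
$$\tau_j\le h_j^\beta+C\sum_{i<j}\tau_i\,(h_j/h_i)^2 .$$
Since $\beta<2$, we can choose $h_1$ with $2C\sum_{l\ge1}h_1^{l(2-\beta)}\le1$. Induction then gives $\tau_j\le2h_j^\beta$.

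Thus $0\le\varphi_j\le3h_j^\beta$, which proves uniform convergence. The hypothesis with $y=1$ gives $\varphi_0\le1$, so $c_j\le\varphi_{j-1}\le Ch_j^\beta$ for all $j$. Moreover, $\|\varphi_j''\|_\infty\le\|\varphi''\|_\infty+Ch_j^{\beta-2}$. If $\beta>1$, Landau's inequality gives $\|\varphi_j'\|_\infty^2\le4\|\varphi_j\|_\infty\|\varphi_j''\|_\infty\to0$.

The support statement follows because $c_j$ is continuous, $0\le\phi_{h_j}*c_j\le\varphi$, and $\phi>0$ on $(0,1)$. ∎

**Lemma B.3.** *(i) For Laplace errors ($r=2$), Assumption 2 holds for every $\mu$. For each $B$, the constant $\kappa$ is bounded over all laws on $[-B,B]$.*

*(ii) For Gamma errors with shape $r$, Assumption 2 holds uniformly over all $\mu$ with $\mu([-B,-5])\ge c>0$.*

*Proof.* Let $b$ be the scale parameter of the errors. In case (i), $g_\mu(y)\ge c'e^{-|y|/b}$, uniformly over the laws on $[-B,B]$. In case (ii), $g_\mu(y)\ge c'(y+5)^{r-1}e^{-y/b}$ for $y\ge-4$.

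In both cases $g_\mu$ is bounded below on $[-4,5]$, and $|\mathcal Ff_\epsilon(\xi)|\le C\langle\xi\rangle^{-r}$. Plancherel's theorem gives $\int_{-4}^5g_u^2/g_\mu\le C\|u\|_{H^{-r}}^2$.

Take $\theta\in C_c^\infty(-3,4)$ with $\theta=1$ on $U$. For $y\notin[-4,5]$, differentiating the explicit error density gives
$$|g_u(y)|\le\|u\|_{H^{-r}}\|\theta f_\epsilon(y-\cdot)\|_{H^r}\le C\|u\|_{H^{-r}}\,g_\mu(y).$$
In case (ii) the left side vanishes for $y<-4$. This proves the first inequality of Assumption 2.

If $\mu(1-\zeta)>0$, then $g_{\bar\mu}\le g_\mu/\mu(1-\zeta)$, and in case (ii) we have $\mu(1-\zeta)\ge c$. If the errors are Laplace and $\mu$ is supported in $[-B,B]$, then $g_{\bar\mu}(y)\le Ce^{-|y|/b}\le Cg_\mu(y)$. This includes the case $\mu(1-\zeta)=0$, and the second inequality follows. ∎

## References

1. Adams, D. R. and Hedberg, L. I. (1996). *Function Spaces and Potential Theory.* Springer.
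2. Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41, 722–750.
3. Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *Ann. Statist.* 37, 2597–2625.
4. Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.
5. Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* 25, 1870–1911.
6. Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29, 124–152.
7. Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* 36, 1758–1785.
8. Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 441–463.
9. Eckle, K., Bissantz, N. and Dette, H. (2017). Multiscale inference for multivariate deconvolution. *Electron. J. Stat.* 11, 4179–4219.
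10. Herbst, I. W. (1977). Spectral theory of the operator $(p^2+m^2)^{1/2}-Ze^2/r$. *Comm. Math. Phys.* 53, 285–294.
11. Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems.* Interscience.
12. Kretschmann, R., Wachsmuth, D. and Werner, F. Optimal regularized hypothesis testing in statistical inverse problems. arXiv:2212.12897.
13. Kuusela, M. and Stark, P. B. (2017). Shape-constrained uncertainty quantification in unfolding steeply falling elementary particle spectra. *Ann. Appl. Stat.* 11, 1671–1710.
14. Lounici, K. and Nickl, R. (2011). Global uniform risk bounds for wavelet deconvolution estimators. *Ann. Statist.* 39, 201–231.
15. Meyer, Y. (1992). *Wavelets and Operators.* Cambridge University Press.
16. Proksch, K., Werner, F. and Munk, A. (2018). Multiscale scanning in inverse problems. *Ann. Statist.* 46, 3569–3602.
17. Schmidt-Hieber, J., Munk, A. and Dümbgen, L. (2013). Multiscale methods for shape constraints in deconvolution: confidence statements for qualitative features. *Ann. Statist.* 41, 1299–1328.
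18. Stark, P. B. (1992). Inference in infinite-dimensional inverse problems: discretization and duality. *J. Geophys. Res.* 97, 14055–14082.
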